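# When the Integer Hull of a Nonrational Convex Set Is Locally a Rational Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integer hull of an unbounded set with irrational or nonlinear constraints may have infinitely many facets and need not be closed. We give a necessary and sufficient condition for the integer hull of a convex set to agree with a rational polyhedron near each of its points. The condition applies directly to sets with an interior integer point, and to other convex sets after a reduction to finitely many rational sections. It holds for every intersection of an open convex set with a rational polyhedron. For these sets we obtain a finite Hilbert basis at each integer point and, with rounding of strict inequalities, a finite cutting-plane proof of each valid integral inequality. For a pointed polyhedron with real data, the integer hull is locally polyhedral if and only if it is closed. This equivalence fails with continuous variables, but the mixed-integer hull of a pointed polyhedron with algebraically independent data is closed and locally polyhedral.

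*Key words:* integer hull; nonrational polyhedra; Hilbert bases; total dual integrality; cutting planes

*MSC subject classification:* Primary: 90C10; secondary: 52C07, 90C11

**1. Introduction.** Polyhedral integer programming rests on three finiteness theorems. A rational polyhedral cone has a finite Hilbert basis. The integer hull of a rational polyhedron is a rational polyhedron (Meyer [16]). Every integral inequality valid for this hull can be derived with finitely many Gomory-Chvátal (GC) cuts (Chvátal [4], Schrijver [21]). One irrational coefficient can destroy each of them. The cone $0\le x_2\le\sqrt2\,x_1$ has no finite Hilbert basis, and its integer hull is not closed. The half-line $x_2=\sqrt2\,x_1+1/2$, $x_1\ge0$, contains no integer point, yet no finite sequence of GC cuts removes it.

For bounded sets, irrational data are harmless. Dunkel and Schulz [9] showed that the GC closure of every polytope is a rational polytope, and Dadush et al. [6] independently proved this for compact convex sets. Dunkel and Schulz point to two difficulties that remain: integer hulls of unbounded nonrational polyhedra can behave badly, and total dual integrality is unavailable for nonrational systems.

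In this paper, we ask how much of the rational theory survives without boundedness. Global polyhedrality is lost already for an open wedge in the plane, whose integer hull has infinitely many vertices when a side has irrational slope. The natural substitute is *local polyhedrality*: near each of its points, the integer hull should agree with a polyhedron. This holds exactly when every feasible integer point has finitely many feasible integer directions that generate all the others.

Our main result, Theorem 5.1, characterizes local polyhedrality. The condition, which we call *tameness*, says roughly that a ray starting at an integer point must have room around it within the smallest rational subspace containing its direction. The same is required in all rational projections, apart from an alternative for projections that contain lines. Tameness is always sufficient. It is necessary if the set has an interior integer point. In general, it is necessary after the set has been replaced by the convex hull of finitely many of its rational sections. We obtain the following consequences and complements.

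- Let $K$ be the intersection of an open convex set with a rational polyhedron. Then its integer hull is locally a rational polyhedron, and it is closed if the closure of $K$ contains no line (Theorem 6.1). Finite Hilbert bases exist at all integer points of $K$ (Corollary 6.2). Every valid integral inequality has a finite cutting-plane proof, if strict inequalities may be rounded (Theorem 6.3). Nothing is assumed about the rationality of the recession cone.
- The integer hull of a pointed real polyhedron is locally polyhedral if and only if it is closed. Given an interior integer point, an explicit condition on the active constraints decides both properties (Theorem 6.2).
- For convex quadratic constraints over $\mathbb Z[\sqrt2]$, both properties are undecidable (Corollary 6.1).
- The mixed-integer hull of a pointed polyhedron with algebraically independent data is closed and locally polyhedral (Theorem 6.4).

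Local polyhedrality was previously established by Moussafir [19] for polyhedra under additional assumptions, and by Looijenga [14] for open convex cones without lines. Dey and Morán [8] studied closedness and global polyhedrality of integer hulls of closed convex sets, and proved closedness for strictly convex sets. Our Lemma 5.6 is an explicit form of their closedness criterion. Morán and Dey [17] gave a polynomial-time closedness test for a single rational Lorentz-cone constraint. De Carli Silva and Tunçel [7] developed a notion of total dual integrality for compact convex and semidefinite relaxations.

Our proof borrows the "tent" of Dunkel and Schulz [9], which surrounds an irrational direction by integral vectors. We construct it with Kronecker's theorem, as do Dadush et al. [6] and Braun and Pokutta [2]. Passing to a quotient by a rational subspace generated by recession directions is familiar from Khachiyan and Porkolab [13] and Basu et al. [1].

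The connection with GC closures is in fact close. The GC cuts of a compact convex set are the integer points of an open convex set, so the theorems of [6, 9] describe one tangent cone of one integer hull. Conversely, for an open convex set intersected with a rational cone, finite generation at the apex can be deduced by polarity from Zhu's [23] extension of those theorems. We do not claim that special case as new. Our results are qualitative and give no bounds on the number or size of the generators. For mixed-integer sets we obtain a sufficient condition and a counterexample, but no characterization.

Section 2 contains the definitions, and §3 outlines the argument. Background material follows in §4, the main proof in §5, and the consequences in §6.

**2. Basics and notations.** Convex sets are not assumed to be closed. For a convex set $K\subseteq\mathbb R^n$, we write $K_I:=\operatorname{conv}(K\cap\mathbb Z^n)$ and $a_K:=\sup\{ax\mid x\in K\}$. We denote the relative interior by $\operatorname{ri}(K)$ and the recession cone of the *closure* of $K$ by $\operatorname{rec}(K)$. We call $K$ *line-free* if its closure contains no line. The set of nonnegative combinations of elements of $X$ is $\operatorname{cone}(X)$. Hyperplanes and half-spaces are abbreviated as $(ax=\beta)$ and $(ax\le\beta)$, and $B(0,\varepsilon)$ is the open ball of radius $\varepsilon$.

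Two sets *agree near* $x$ if they have the same intersection with some neighborhood of $x$. A convex set is *locally polyhedral* if it agrees with a polyhedron near each of its own points. It is *semi-open* if it equals $U\cap Q$ for an open convex set $U$ and a rational polyhedron $Q$. For example, finitely many strict inequalities $g_i(x)<0$, with arbitrary convex functions $g_i\colon\mathbb R^n\to\mathbb R$, together with finitely many rational linear inequalities define a semi-open set.

A *lattice projection* is a linear map $\pi\colon\mathbb R^n\to\mathbb R^m$ with $\pi(\mathbb Z^n)=\mathbb Z^m$. The identity is one, compositions of lattice projections are lattice projections, and every rational subspace is the kernel of one.

Let $L(r)$ be the smallest rational linear subspace containing the vector $r$. A *tube around* $r\ne0$ is a set of the form
$$\{tr+e\mid t\ge t_0,\ e\in L(r),\ \|e\|<\varepsilon\},\qquad t_0,\varepsilon>0 .$$
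Positive multiples of tubes are tubes. A convex set $K$ *encloses $r$ at* $z\in K$ if $K-z$ contains a tube around $r$. For rational $r$, this only says that the ray from $z$ in direction $r$ stays in $K$.

DEFINITION 2.1. A convex set $K$ is *tame at* $z\in K\cap\mathbb Z^n$ if, for every lattice projection $\pi$, at least one of the following holds:

(T1) $\pi(K)$ encloses every nonzero $r\in\operatorname{rec}(\pi(K))$ at $\pi(z)$.

(T2) $\pi(K)$ encloses both $r$ and $-r$ at $\pi(z)$, for some $r\neq0$.

Note that this definition involves no integer point of $K$ other than $z$.

Finally, $K$ has the *finiteness property* if it contains an integer point and every linear function that is bounded above on $K\cap\mathbb Z^n$ is bounded above on $K$.

**3. General proof idea.** Let $S=K\cap\mathbb Z^n$. Local polyhedrality of $K_I$ means that $\operatorname{cone}(S-z)$ is finitely generated for each $z\in S$. We relate this to tameness in four steps.

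*Step 1: Tameness implies finite generation.* By compactness of the sphere, it suffices to generate those elements of $S-z$ whose directions are close to a given direction $r$. Only recession directions matter. A tube around $r$ supplies a tent, that is, finitely many integer points whose cone contains a neighborhood of $r$ in $L(r)$. Near $r$, we may then work modulo $L(r)$ and use induction. Some integer points of the projected set may fail to lift to $S$, so the induction is carried out for all sets lying between the integer points of $K$ and those of a smaller homothetic copy.

*Step 2: Finite generation implies tameness of the hull.* Every face of $K_I$ has a rational affine hull. Hence a ray in the relative interior of a face is enclosed. We show that a recession ray cannot leave a line-free face if all tangent cones are closed. Faces containing lines lead to (T2).

*Step 3: Reduction to the finiteness property.* To transfer tameness from $K_I$ to $K$, the two sets must have the same recession directions in every projection. An interior integer point guarantees this. Otherwise, the flatness theorem splits $S$ into finitely many pieces of smaller dimension.

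*Step 4: The characterization.* We combine these facts and compare local polyhedrality with closedness.

**4. Preliminaries.** We use the following facts about nonempty convex sets (Rockafellar [20, §§8, 9, 14, 18, 19]).

(F1) The cone $\operatorname{rec}(K)$ is the polar of $\{a\mid a_K<\infty\}$.

(F2) $\operatorname{ri}(K)+\operatorname{rec}(K)\subseteq\operatorname{ri}(K)$.

(F3) Each point of $A=\operatorname{conv}(S)$ lies in the relative interior of a face of $A$. Each face $G$ satisfies $G=\operatorname{conv}(S\cap G)=A\cap\operatorname{aff}(G)$.

(F4) For a linear map $\pi$, we have $\operatorname{rec}(\pi(K))=\pi(\operatorname{rec}(K))$ if $K$ is a polyhedron, or if $K$ is closed and $\ker\pi\cap\operatorname{rec}(K)=\{0\}$.

We also need three classical theorems (see Cassels [3] and Kannan and Lovász [12]).

THEOREM 4.1 (KRONECKER). *For all $r\in\mathbb R^n$ and $t_0\in\mathbb R$, the set $\{tr\mid t\ge t_0\}+(L(r)\cap\mathbb Z^n)$ is dense in $L(r)$.*

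THEOREM 4.2 (DIRICHLET). *For all $n$ and $\varepsilon>0$, there is an $N$ such that every $v\in\mathbb R^n$ satisfies $\|kv-y\|<\varepsilon$ for some $k\in\{1,\dots,N\}$ and $y\in\mathbb Z^n$.*

THEOREM 4.3 (FLATNESS). *If a full-dimensional convex set has no integer point in its interior, then some nonzero integral linear function is bounded on it.*

The last theorem is usually stated for bounded sets, with a bound on the width that depends only on $n$. For an unbounded set, intersect with larger and larger balls. A fixed inscribed ball leaves only finitely many candidates for the flat direction, so one of them works for arbitrarily large radii.

The first lemma constructs tents. By Theorem 4.1, it applies to $N=L(r)$ and $\Gamma=L(r)\cap\mathbb Z^n$. The extra generality is needed only in §6.5.

LEMMA 4.1. *Let $N$ be a linear space, $\Gamma\subseteq N$ an additive subgroup, and $r\in N\setminus\{0\}$. Assume that $\{tr\mid t\ge t_1\}+\Gamma$ is dense in $N$ for every $t_1$. Let $T=\{tr+e\mid t\ge t_0,\ e\in N,\ \|e\|<\varepsilon\}$ with $\varepsilon>0$.*

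(i) *For every $w\in N$, the set $w+T$ meets $\Gamma$.*

(ii) *There is a finite $F\subseteq T\cap\Gamma$ such that $\operatorname{cone}(F)$ contains a neighborhood of $r$ in $N$, and $r\in\operatorname{conv}(F\cup\{0\})$.*

PROOF. Part (i) follows by approximating $-w$.

For (ii), let $N'=N\cap r^\perp$ have dimension $d$. Choose $e_0,\dots,e_d\in N'$ of norm less than $\varepsilon$ that form a simplex with $0$ in its relative interior. By density, there are points $s_i=t_ir+e_i'\in\Gamma$ with $t_i\ge\max\{t_0,1\}$ and with $e_i'\in N'$ arbitrarily close to $e_i$. For a close enough choice, the $s_i$ lie in $T$, the $e_i'$ span $N'$, and $\sum\lambda_ie_i'=0$ for positive $\lambda_i$ with sum one.

Then $\sum\lambda_is_i=\tau r$ for some $\tau\ge1$. Hence the $s_i$ span $N$, and $r$ is a combination of them with positive coefficients of sum at most one. □

LEMMA 4.2. *If a polyhedral cone $C$ contains a neighborhood of $r$ in a linear space $N$, then $C$ and $C+N$ agree near $r$.*

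PROOF. A defining inequality of $C$ that is tight at $r$ vanishes on $N$, so it is valid for $C+N$. All other defining inequalities hold on a neighborhood of $r$. □

The next two lemmas are standard. We include proofs because our sets are neither closed nor bounded.

LEMMA 4.3. *If $S\neq\varnothing$ is closed and $A=\operatorname{conv}(S)$ is line-free, then $\operatorname{cl}(A)=A+\operatorname{rec}(A)$.*

PROOF. Since $\operatorname{rec}(A)$ is pointed, there is a vector $h$ with $hr>\|r\|$ for all its nonzero elements $r$. Then $\|x\|-hx$ is bounded above on $A$, for otherwise there would be a unit recession direction with $hr\le1$.

Let $x_j=\sum_{i=0}^n\lambda_{ij}s_{ij}$ be a convergent sequence of convex combinations of points of $S$. The sums $\sum_i\lambda_{ij}\|s_{ij}\|$ are bounded. Pass to a subsequence on which, for each $i$, both $\lambda_{ij}$ and $\lambda_{ij}s_{ij}$ converge, and $s_{ij}$ either converges in $S$ or tends to infinity. In the latter case $\lambda_{ij}\to0$, and the limit of $\lambda_{ij}s_{ij}$ lies in $\operatorname{rec}(A)$. Thus $\lim x_j\in A+\operatorname{rec}(A)$. The other inclusion is clear. □

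LEMMA 4.4. *The set $A=\operatorname{conv}(S)$ is locally polyhedral if and only if $\operatorname{cone}(S-z)$ is polyhedral for every $z\in S$. In that case, $A$ agrees near each $x\in A$ with a polyhedron $P_x\supseteq A$, which is rational if $S\subseteq\mathbb Z^n$. If $A$ is also closed, then for every polytope $B$ there is a finite $X\subseteq A$ with*
$$A\cap B=B\cap\bigcap_{x\in X}P_x .\tag{1}$$

PROOF. If $A$ agrees with a polyhedron $P$ near $z$, then $\operatorname{cone}(S-z)=\operatorname{cone}(P-z)$ is polyhedral.

Conversely, write $x\in A$ as a convex combination of $z_1,\dots,z_k\in S$ with positive weights. Let $W$ be the span of the vectors $z_i-z_1$. Then
$$\operatorname{cone}(A-x)=W+\operatorname{cone}(S-z_1).$$
This cone is polyhedral, so it is generated by a finite $F\subseteq A-x$. By Carathéodory's theorem, $\operatorname{conv}(F\cup\{0\})$ agrees with $\operatorname{cone}(F)$ near $0$. Hence $A$ agrees near $x$ with $P_x:=z_1+W+\operatorname{cone}(S-z_1)$.

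For (1), we may enlarge $B$ so that it meets $A$. Cover the compact set $A\cap B$ by finitely many open sets on each of which $A$ agrees with some $P_x$. Then $A\cap B$ is nonempty, closed, and relatively open in the convex set on the right of (1). The two sets are therefore equal. □

**5. The main proof.**

**5.1. Step 1.** The following lemma is the core of the paper.

LEMMA 5.1. *Let the convex set $K\subseteq\mathbb R^n$ be tame at $0$, let $0<\theta\le1$, and let*
$$\theta K\cap\mathbb Z^n\subseteq S\subseteq K\cap\mathbb Z^n .\tag{2}$$
*Then $\operatorname{cone}(S)$ is generated by a finite subset of $S$.*

PROOF. We use induction on $n$. The case $n=0$ is trivial.

CLAIM 5.1. *If $K$ encloses $r\ne0$ at $0$, there is a finite $F_r\subseteq S$ such that $\operatorname{cone}(F_r)$ contains a neighborhood of $r$ in $L(r)$, and $S\subseteq\operatorname{cone}(F_r)+L(r)$.*

PROOF OF CLAIM 5.1. Let $T\subseteq K$ be a tube around $r$. Lemma 4.1(ii), applied to $\theta T$, gives a finite set $F^1\subseteq\theta K\cap\mathbb Z^n\subseteq S$ whose cone contains a neighborhood of $r$ in $L(r)$.

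Let $\pi\colon\mathbb R^n\to\mathbb R^m$ be a lattice projection with kernel $L(r)$. Then $m<n$, and $\pi(K)$ is tame at $0$. We show that
$$\tfrac\theta2\,\pi(K)\cap\mathbb Z^m\subseteq\pi(S)\subseteq\pi(K)\cap\mathbb Z^m .\tag{3}$$
Only the first inclusion needs proof. Let $y'=\pi(\frac\theta2x)$ be integral, with $x\in K$. Choose $y\in\mathbb Z^n$ with $\pi(y)=y'$. Then $w:=\frac\theta2x-y$ lies in $L(r)$. By Lemma 4.1(i), the set $w+\frac\theta2T$ contains a point $g\in L(r)\cap\mathbb Z^n$. Hence
$$y+g\in\tfrac\theta2x+\tf\theta2T\subseteq\theta K .$$
So $y+g\in S$ and $\pi(y+g)=y'$, which proves (3).

By induction, there is a finite $F^2\subseteq S$ with $\operatorname{cone}(\pi(F^2))=\operatorname{cone}(\pi(S))$. That is, $S\subseteq\operatorname{cone}(F^2)+L(r)$. Take $F_r=F^1\cup F^2$. □

Now apply the definition of tameness to the identity map.

Suppose that (T2) holds for $r$. The cone generated by $F_r\cup F_{-r}$ contains $-r$ and a neighborhood of $r$ in $L(r)$, so it contains $L(r)$. By the claim, it contains $S$.

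Suppose that (T1) holds. For each unit vector $r$, we find a neighborhood $O_r$ and a finite $F_r\subseteq S$ such that
$$s\in S\setminus\{0\},\quad s/\|s\|\in O_r\quad\Longrightarrow\quad s\in\operatorname{cone}(F_r).\tag{4}$$
If $r\notin\operatorname{rec}(K)$, then for a small enough $O_r$ only finitely many $s$ satisfy the premise, and we put them all in $F_r$. If $r\in\operatorname{rec}(K)$, take $F_r$ from the claim. By Lemma 4.2, $\operatorname{cone}(F_r)$ agrees near $r$ with the cone $\operatorname{cone}(F_r)+L(r)$, which contains $S$. This gives (4).

Finitely many sets $O_r$ cover the unit sphere, and the union of the corresponding sets $F_r$ generates $\operatorname{cone}(S)$. □

**5.2. Step 2.** Throughout this subsection, $S\subseteq\mathbb Z^m$ is any nonempty set such that $\operatorname{cone}(S-s)$ is closed for every $s\in S$, and $A=\operatorname{conv}(S)$. A direction $r\in\operatorname{rec}(A)$ lies in the closure of each of these cones, and hence in each cone. Therefore,
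$$\text{for all }s\in S\text{ and }r\in\operatorname{rec}(A),\text{ there is an }\eta>0\text{ with }s+\eta r\in A.\tag{5}$$

LEMMA 5.2. *Let $G$ be a nonempty line-free face of $A$. If $r\in\operatorname{rec}(A)$ is parallel to $\operatorname{aff}(G)$, then $r\in\operatorname{rec}(G)$.*

PROOF. Suppose not. The ray in direction $r$ from a point of $\operatorname{ri}(G)$ then leaves $\operatorname{cl}(G)$ at a relative boundary point $y$. Choose a linear function $c$, nonconstant on $G$, that is maximized over $\operatorname{cl}(G)$ at $y$. Then $cr>0$.

By (F3) and Lemma 4.3, $y=g+\rho$ with $g\in G$ and $\rho\in\operatorname{rec}(G)$. As $c\rho\le0$, the maximum is also attained at $g$, and thus at some $s\in S\cap G$. By (5) and (F3), $s+\eta r\in A\cap\operatorname{aff}(G)=G$ for some $\eta>0$. This contradicts $cr>0$. □

LEMMA 5.3. *Let $z\in S$. If $A$ is line-free, then it is closed and encloses every nonzero recession direction at $z$. Otherwise, $A$ encloses a pair of opposite directions at $z$.*

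PROOF. Suppose that $A$ is line-free, and let $r\in\operatorname{rec}(A)\setminus\{0\}$. By (5), $z+2\eta r\in A$ for some $\eta>0$. The face $G$ with $z+\eta r\in\operatorname{ri}(G)$ contains $z$. Hence $r$ is parallel to $\operatorname{aff}(G)$, and $r\in\operatorname{rec}(G)$ by Lemma 5.2. Since $\operatorname{aff}(G)$ is spanned by integer points, all of $L(r)$ is parallel to it. By (F2), $G-z$ contains a tube around $r$.

In particular, $S+\operatorname{rec}(A)\subseteq A$. So $A$ is closed by Lemma 4.3.

Now suppose that $\pm d\in\operatorname{rec}(A)$ for some $d\ne0$, and let $G$ be the face with $z\in\operatorname{ri}(G)$. By (5), $d$ is parallel to $\operatorname{aff}(G)$. If $G$ were line-free, Lemma 5.2 would give $\pm d\in\operatorname{rec}(G)$, a contradiction. Hence $\pm d'\in\operatorname{rec}(G)$ for some $d'\neq0$. As before, rationality of $\operatorname{aff}(G)$ and (F2) show that $G$ encloses $d'$ and $-d'$ at $z$. □

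**5.3. Step 3.** The next lemma is known in the context of conic duality (cf. Morán et al. [18]).

LEMMA 5.4. *Every semi-open set with an integer point has the finiteness property. So does every convex set with an integer point in its interior.*

PROOF. Let $K=U\cap Q$ and assume that $0\in K$. Choose $\varepsilon>0$ such that $B(0,2\varepsilon)\subseteq U$ and such that every integer point within distance $\varepsilon$ of $Q$ belongs to $Q$. This is possible because $Q$ is defined by finitely many integral inequalities. Let $N$ be as in Theorem 4.2.

For $x\in K$, there are $k\in\{1,\dots,N\}$ and $y\in\mathbb Z^n$ with $\|y-kx/(2N)\|<\varepsilon$. Since $kx/(2N)\in\frac12K$, we have $y\in U\cap Q$. If $cx\ge0$, then $cy\ge cx/(2N)-\varepsilon\|c\|$. So a function that is unbounded above on $K$ is unbounded above on $K\cap\mathbb Z^n$.

The second statement follows by applying the first to the interior of the set. □

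LEMMA 5.5. *Let $K$ be convex with $S=K\cap\mathbb Z^n\ne\varnothing$. There are rational affine subspaces $A_1,\dots,A_k$ covering $S$ such that each $K\cap A_i$ has an integer point in its interior relative to $A_i$. The set*
$$K^*:=\operatorname{conv}\Bigl(\bigcup_{i=1}^kK\cap A_i\Bigr)$$
*has the same integer points as $K$ and has the finiteness property.*

PROOF. We use induction on the dimension of $A=\operatorname{aff}(S)$. The set $K\cap A$ is full-dimensional in $A$. If it has an integer point in its relative interior, take $A_1=A$.

Otherwise, Theorem 4.3, applied within $A$, gives an integral $a$ that is nonconstant on $A$ and bounded on $K\cap A$. Apply the induction hypothesis to the finitely many sets $K\cap A\cap(ax=\beta)$ that contain integer points.

A linear function bounded above on $S$ is bounded above on each $K\cap A_i$ by Lemma 5.4, and thus on $K^*$. □

**5.4. Step 4.** We can now prove the characterization.

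THEOREM 5.1. *Let $K\subseteq\mathbb R^n$ be convex with $S=K\cap\mathbb Z^n\ne\varnothing$.*

(i) *If $K$ is tame at every $z\in S$, then $K_I$ agrees with a rational polyhedron near each of its points.*

(ii) *Suppose that $K$ has an interior integer point or, more generally, the finiteness property. Then $K_I$ is locally polyhedral if and only if $K$ is tame at every $z\in S$.*

(iii) *In general, $K_I$ is locally polyhedral if and only if the set $K^*$ of Lemma 5.5 is tame at every $z\in S$.*

(iv) *If $K$ is line-free and $K_I$ is locally polyhedral, then $K_I$ is closed and meets every rational polytope in a rational polytope.*

PROOF. Part (i) follows from Lemma 5.1 with $\theta=1$ and Lemma 4.4.

For (ii), assume that $K_I$ is locally polyhedral, and let $\pi$ be a lattice projection. For $s\in S$, the cone
$$\operatorname{cone}(\pi(S)-\pi(s))=\pi(\operatorname{cone}(S-s))$$
is polyhedral and therefore closed. So Lemma 5.3 applies to $A=\operatorname{conv}(\pi(S))\subseteq\pi(K)$. By the finiteness property, the same linear functions are bounded above on $A$ and on $\pi(K)$. Hence $\operatorname{rec}(A)=\operatorname{rec}(\pi(K))$ by (F1). The two cases of Lemma 5.3 now give (T1) and (T2), respectively.

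Part (iii) is (ii) applied to $K^*$. Part (iv) follows from Lemma 5.3 and (1). □

Closedness of the hull corresponds to the part of the condition that involves no projection.

LEMMA 5.6. *Let $K$ be a line-free convex set with the finiteness property. Then $K_I$ is closed if and only if $K$ encloses every nonzero recession direction at each of its integer points.*

PROOF. By (F1), $\operatorname{rec}(K)=\operatorname{rec}(K_I)$. If the condition holds, Lemma 4.1(ii) gives $z+r\in K_I$ for all $z\in K\cap\mathbb Z^n$ and $r\in\operatorname{rec}(K)$. So $K_I$ is closed by Lemma 4.3.

Conversely, let $K_I$ be closed. Then $z+2r$ is a convex combination, with positive weights, of integer points $s_1,\dots,s_k\in K$. So $z+r$ lies in the relative interior of $\operatorname{conv}\{z,s_1,\dots,s_k\}$. The direction space of this polytope is rational and contains $r$, so it contains $L(r)$. Thus $K_I$ contains a neighborhood of $z+r$ in $z+L(r)$. Adding nonnegative multiples of $r$ gives a tube. □

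The projections in Definition 2.1 cannot be omitted, even for rational data.

EXAMPLE 5.1. Let
$$K=\{(x,y,w)\mid x\ge0,\ w\ge0,\ |y|\le\tfrac12+\sqrt{xw}\}.$$
The point $(1,0,1)$ is interior. The last constraint is never tight at an integer point, since $(2|y|-1)^2$ is odd and $4xw$ is even. A recession direction with positive $x$ and $w$ components therefore leads from any integer point of $K$ into the interior. All other recession directions are coordinate directions. By Lemma 5.6, $K_I$ is closed.

The projection that deletes $w$ maps $K$ onto $\{x>0\}\cup(\{0\}\times[-\frac12,\frac12])$. This set contains no line through the origin and does not enclose its recession direction $(0,1)$ there. So $K_I$ is not locally polyhedral, although $K$ agrees with a rational polyhedron near each of its integer points.

**6. Consequences.**

**6.1. Strict constraints and strictly convex sets.**

THEOREM 6.1. *Let $K$ be semi-open, or let $K$ be a closed convex set whose boundary contains no half-line. Then $K_I$ agrees with a rational polyhedron near each of its points. If $K$ is line-free, then $K_I$ is closed and meets every rational polytope in a rational polytope.*

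PROOF. By Theorem 5.1, it suffices to verify (T1) at an integer point, which we take to be $0$. Let $\pi$ be a lattice projection and let $r\in\operatorname{rec}(\pi(K))\setminus\{0\}$.

First let $K=U\cap Q$, with $B(0,\varepsilon)\subseteq U$. By Hoffman's theorem [10], there is a constant $H>0$ such that, for all $x\in Q$ and $y\in\pi(Q)$, some $q\in Q$ satisfies
$$\pi(q)=y\quad\text{and}\quad\|q-x\|\le H\|y-\pi(x)\|.$$
If $x\in K$ and $\|y-\pi(x)\|<\varepsilon/H$, then $q/2=\frac12x+\frac12(q-x)$ lies in $U\cap Q$. Thus $y/2\in\pi(K)$ whenever $y\in\pi(Q)$ has distance less than $\varepsilon/H$ from $\pi(K)$.

The ray in direction $r$ lies in $\operatorname{cl}(\pi(K))\subseteq\pi(Q)$. Each rational inequality $ay\le\beta$ defining $\pi(Q)$ either has $ar<0$, or has $ar=0$ and then $a\perp L(r)$. So $\pi(Q)$ contains a tube $T$ around $r$ of radius less than $\varepsilon/H$. It follows that $\frac12T\subseteq\pi(K)$.

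Now let $K$ be closed with no half-line in its boundary. Every nonzero recession direction leads from $0$ into the interior of $K$. If $\ker\pi$ contains such a direction, then $0$ is an interior point of $\pi(K)$. Otherwise, $r$ is the image of such a direction by (F4). In both cases the ray in direction $r$ meets the interior of $\pi(K)$, and (F2) gives a tube. □

Tameness must be checked at the integer points on the boundary, and this is a real obstacle to algorithms.

COROLLARY 6.1. *For line-free sets $K$ defined by finitely many convex quadratic inequalities with coefficients in $\mathbb Z[\sqrt2]$, it is undecidable whether $K_I$ is closed. It is also undecidable whether $K_I$ is locally polyhedral.*

PROOF. Integer solvability is undecidable for systems consisting of integral linear equations in $(x,y)$ and the equations $y_i=x_i^2$. This follows from Matiyasevich's theorem [15] and the identity $2ab=(a+b)^2-a^2-b^2$. Given such a system, define $K$ by its linear equations together with
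$$2x_i^2\le2y_i+1\ \text{ for all }i,\qquad v_1,v_2\ge0,\qquad\sqrt2\,v_1-v_2\le\sigma:=\sum_i(y_i-x_i^2).$$
This set is convex and line-free.

If the system has no solution, then $\sigma\ge1$ at all integer points of $K$, and no nonlinear constraint is tight at any of them. Making these constraints strict does not change $K_I$. So $K_I$ is closed and locally polyhedral by Theorem 6.1.

If $(x^*,y^*)$ is a solution, then $\sigma+\|x-x^*\|^2$ is an affine function that is nonnegative on $K_I$. It vanishes on the face
$$\{(x^*,y^*)\}\times\{v\mid v_1\ge0,\ v_2\ge\sqrt2\,v_1\}_I .$$
This face is neither closed nor polyhedral near its apex. □

**6.2. Nonrational polyhedra.** For polyhedra, the phenomenon of Example 5.1 cannot occur.

THEOREM 6.2. *Let $P=\{x\mid Ax\le b\}$ be a pointed polyhedron with real data. Then $P_I$ is closed if and only if it is locally polyhedral. Both properties follow from the condition*

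(C) *if $z\in P\cap\mathbb Z^n$, $r\in\operatorname{rec}(P)$, $a_iz=b_i$, and $a_ir=0$, then $a_i\perp L(r)$.*

*If $P$ has the finiteness property, in particular if it has an interior integer point, then* (C) *is also necessary.*

PROOF. We may assume that $P$ contains an integer point. A constraint with $a_ir<0$ holds on any tube that starts late enough. A constraint with $a_ir=0$ and $a_iz<b_i$ holds on any tube that is thin enough. Hence (C) says exactly that $P$ encloses each nonzero recession direction at each integer point.

Assume (C), and let $\pi$ be a lattice projection. By (F4), each nonzero $r'\in\operatorname{rec}(\pi(P))$ equals $\pi(r)$ for some $r\in\operatorname{rec}(P)$. The rational subspace $\pi(L(r))$ contains $L(r')$. So the image of a tube around $r$ contains a tube around $r'$. Thus $P$ is tame at all its integer points, and $P_I$ is locally polyhedral and closed by Theorem 5.1.

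If $P$ has the finiteness property and $P_I$ is closed, then (C) holds by Lemma 5.6.

For general $P$, the set $\operatorname{cl}(P^*)$ is the closed convex hull of finitely many polyhedra, and hence a polyhedron. It lies in $P$, has the same integer points, and has the finiteness property. So closedness of $P_I$ implies local polyhedrality. The converse is Theorem 5.1(iv). □

**6.3. Hilbert bases and total dual integrality.**

COROLLARY 6.2. *Let the convex set $K$ be tame at $z\in S=K\cap\mathbb Z^n$; for instance, let $K$ be semi-open. There is a finite $H\subseteq S-z$ such that every element of $S-z$ is a nonnegative integer combination of elements of $H$. In particular, for every $c\in\mathbb R^n$, the point $z$ maximizes $cx$ over $S$ if and only if $ch\le0$ for all $h\in H$.*

PROOF. The passage from cones to integer combinations is due to Jeroslow [11]. By Lemma 5.1, $\operatorname{cone}(S-z)=\operatorname{cone}(F)$ for a finite $F\subseteq S-z$. Every element of $S-z$ has the form $p+\sum_{f\in F}y_ff$, where $y\in\mathbb Z^F_+$ and $p$ is one of the finitely many integer points of $\sum_{f\in F}[0,1]f$.

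For each $p$, the set of vectors $y$ that occur has finitely many minimal elements by Dickson's lemma. Let $H$ consist of $F$ and the corresponding elements of $S-z$. □

Applied to the set of cuts, this gives the property of totally dual integral systems on which Schrijver's [21] proof for rational polyhedra is based.

COROLLARY 6.3. *Let $K=B+D$, where $B$ is a nonempty bounded convex set and $D$ is a rational polyhedral cone. There is a finite set $H\subseteq\mathbb Z^n$, with $a_K<\infty$ for all $a\in H$, such that for every $c\in\mathbb Z^n$ with $c_K<\infty$, some $y\in\mathbb Z_+^H$ satisfies*
$$c=\sum_{a\in H}y_a\,a\qquad\text{and}\qquad\sum_{a\in H}y_a\lfloor a_K\rfloor\le\lfloor c_K\rfloor .$$

PROOF. The set
$$\{(c,\delta)\mid c_B<\delta+1,\ cd\le0\text{ for all }d\in D\}$$
is semi-open and contains the origin. Its integer points are the pairs with $c_K<\infty$ and $\delta\ge\lfloor c_K\rfloor$. Apply Corollary 6.2 at the origin, and let $H$ consist of the first components of the generators. □

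In particular, the cuts with normal vectors in $H$ define the GC closure of $K$. This recovers the polyhedrality theorems of [6, 9, 23].

**6.4. Cutting-plane proofs.** We call an integral inequality $cx\le\delta$ a *cut* for $K$ if $cx<\delta+1$ for all $x\in K$. For polyhedra and compact sets, these are the usual GC cuts and their weakenings. A *cutting-plane proof* is a finite sequence of inequalities, each of which is a cut for the intersection of $K$ with its predecessors. We follow the face-by-face scheme of Schrijver [21] and Cook et al. [5]. What has to be added is that cuts lift from unbounded faces of semi-open sets.

LEMMA 6.1. *Let $K\subseteq(ax\le\beta)$ be semi-open, with $a$ and $\beta$ integral, and let $F=K\cap(ax=\beta)$ be nonempty. If $cx\le\delta$ is a cut for $F$, then $(c+Ma)x\le\delta+M\beta$ is a cut for $K$ for all sufficiently large integers $M$.*

PROOF. Write $K=U\cap Q$. The polyhedron $W=Q\cap(ax\ge\beta)\cap(cx\ge\delta+1)$ is disjoint from the open set $U$. So there is an affine function $g$ that is negative on $U$ and nonnegative on $W$. If $W$ is empty, take $g=-1$. By Farkas' lemma, there are $\lambda,\mu\ge0$ with
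$$g(x)\ge\lambda(cx-\delta-1)+\mu(ax-\beta)\qquad\text{for all }x\in Q .$$
Evaluating at a point of $F$ shows that $\lambda>0$. Hence $cx+M(ax-\beta)<\delta+1$ on $K$ for all $M\ge\mu/\lambda$. □

THEOREM 6.3. *Let $K$ be semi-open. Every integral inequality that is valid for $K\cap\mathbb Z^n$ has a cutting-plane proof. If $K$ is line-free and $B$ is a polytope, there is a single cutting-plane proof whose inequalities, together with $B$, define $K_I\cap B$.*

PROOF. We prove the first statement by induction on the dimension of $K$. It is trivial for $K=\varnothing$. Note that adding integral inequalities keeps a set semi-open.

Let $ax\le\delta$ be an integral inequality valid for $K\cap\mathbb Z^n$, and suppose first that $a$ is nonconstant and bounded above on $K$. Then $ax\le\beta$ is a cut for some integer $\beta$. If $\beta>\delta$, the intersection of the current set with $(ax=\beta)$ has smaller dimension than $K$ and contains no integer point. By induction, finitely many cuts make it empty. Lift them one at a time with Lemma 6.1. Each lifted cut agrees with the original on $(ax=\beta)$, so afterwards $ax\le\beta-1$ is a cut. Repeating this, we reach $ax\le\delta$.

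If $K$ contains an integer point, then $a$ is bounded above on $K$ by Lemma 5.4. If $a$ is constant on $K$, then $ax\le\delta$ is itself a cut. So this case is settled.

If $K$ contains no integer point, it suffices to make $K$ empty. The space $\operatorname{aff}(K)=\operatorname{aff}(Q)$ is rational. If it contains no integer point, some integral linear function has a constant fractional value on it (Schrijver [22, Corollary 4.1a]), and one cut suffices. Otherwise, Theorem 4.3 gives an integral $a$ that is nonconstant and bounded on $K$. Derive $ax\le\delta$ as above for an integer $\delta$ below the infimum.

The second statement follows from Theorem 6.1 and (1), by concatenating proofs of the inequalities that define the finitely many polyhedra $P_x$. □

**6.5. Continuous variables.** Let $\mathbb M=\mathbb Z^p\times\mathbb R^q$ and $n=p+q$. Theorem 6.2 does not extend to this setting.

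EXAMPLE 6.1. Let $x_1,x_2,u$ be integer variables, let $y$ be continuous, and put $w=x_2-\sqrt2\,x_1$. Let $S$ be the set of mixed-integer solutions of
$$x_1\ge0,\quad|w|\le\tfrac12,\quad0\le u\le1,\quad-3\le y\le0,\quad y\le1-2u-|w-\tfrac13| .$$
The recession cone of the relaxation is generated by $r=(1,\sqrt2,0,0)$. On $S$, the values of $w$ are dense in $[-\frac12,\frac12]$ and avoid $\pm\frac12$ and $\frac13$.

So near the value of $w$ at any $z\in S$, and for fixed $u$, the bounds on $y$ are affine in $w$. A tent around $(1,\sqrt2)$ in the $x$-plane therefore lifts linearly to $S-z$. This gives $z+tr\in\operatorname{conv}(S)$ for all $t\ge0$, and $\operatorname{conv}(S)$ is closed by Lemma 4.3.

However, $0\in S$, and the projection of $\operatorname{cone}(S)$ to the $(u,y)$-plane has $(1,-1)$ in its closure without containing it. So $\operatorname{conv}(S)$ is not polyhedral near $0$.

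Such behavior requires special data. The hypothesis of the final theorem holds for almost all $(A,b)$.

THEOREM 6.4. *Let $P=\{x\in\mathbb R^n\mid Ax\le b\}$ be pointed, and let the entries of $A$ and $b$ be algebraically independent over $\mathbb Q$. Then $\operatorname{conv}(P\cap\mathbb M)$ is closed and meets every polytope in a polytope.*

PROOF. Write $A_J$ for the submatrix with row set $J$. Algebraic independence has two consequences, each expressing that a nonzero rational polynomial does not vanish at the data.

(G1) For every rational subspace $L\subseteq\mathbb R^p$ and every $J$, the restriction of $A_J$ to $L\times\mathbb R^q$ is injective or surjective.

(G2) At most $q$ constraints are tight at any point of $\mathbb M$.

Fix $z\in P\cap\mathbb M$ and put $S=(P\cap\mathbb M)-z$. Let $r\in\operatorname{rec}(P)\setminus\{0\}$. Among the rows with $a_ir=0$, let $I$ consist of those that are tight at $z$, and let $J$ consist of the others. Let $\bar r\in\mathbb R^p$ consist of the first $p$ coordinates of $r$, and put
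$$W=L(\bar r)\times\mathbb R^q,\qquad N=W\cap\ker A_I,\qquad C=\{d\mid A_Id\le0\}.$$
Then $S\subseteq C$.

By (G2) and (G1) with $L=\{0\}$, the map $A_I$ is surjective on $\{0\}\times\mathbb R^q$. So every vector in $\mathbb R^p$ can be completed to a vector in $\ker A_I$. This has two consequences. First, $C$ is generated by a finite subset $E\subseteq\mathbb M$: take completions of the positive and negative unit vectors of $\mathbb R^p$, together with generators of $C\cap(\{0\}\times\mathbb R^q)$. Second, Theorem 4.1 for $\bar r$ shows that $N$, $\Gamma=N\cap\mathbb M$, and $r$ satisfy the hypothesis of Lemma 4.1.

For large $t$ and small $e\in N$, we have $z+tr+e\in P$. So Lemma 4.1(ii) gives a finite $F^1\subseteq S$ whose cone contains a neighborhood of $r$ in $N$, and it shows that $r\in\operatorname{conv}(S)$.

The map $A_{I\cup J}$ annihilates $r\in W$, so it is surjective on $W$ by (G1). Hence $A_J(N)=\mathbb R^J$. For $g\in E$, choose $w\in N$ with $A_J(g+w)=0$. By Lemma 4.1(i), there is a point $\gamma=w+tr+e\in\Gamma$ with $t$ arbitrarily large and $e\in N$ arbitrarily small. Then $z+g+\gamma\in P$:

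- the rows in $I$ hold because $g\in C$;
- the rows in $J$ hold because they have slack at $z$;
- all other rows hold because $a_ir<0$.

Thus $E\subseteq S+N$, and there is a finite $F^2\subseteq S$ with $S\subseteq C\subseteq\operatorname{cone}(F^2)+N$. By Lemma 4.2, the set $F_r=F^1\cup F^2$ satisfies (4) for a suitable neighborhood of $r$.

If $r\notin\operatorname{rec}(P)$, the elements of $S$ with direction near $r$ form a bounded set. They lie in finitely many polytopes contained in $S$, whose vertices give a set $F_r$ satisfying (4).

By compactness of the sphere, $\operatorname{cone}(S)$ is polyhedral. We have also shown that $z+\operatorname{rec}(P)\subseteq\operatorname{conv}(P\cap\mathbb M)$ for every $z\in P\cap\mathbb M$. Lemmas 4.3 and 4.4 complete the proof. □
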